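\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\eb}{\bar\epsilon}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Tight Regret Exponents for Moving-Average $\epsilon$-Greedy Selection of Compression Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ASCEND algorithm of Liu et al.\ chooses gradient compressors by $\epsilon$-greedy selection over exponential moving averages (EMAs), and is stated to have regret $O(\sqrt{MT})$ over $T$ rounds with $M$ stationary segments. We determine the best worst-case exponents that this design can attain. Rewards are bounded and independent, there are $S\ge2$ strategies, $M\ge2$, and $T\ge SM$. With one constant EMA step, the optimal regret over all steps and preset exploration schedules is $\Theta(\min\{T,(SM\log(T/M))^{1/4}T^{3/4}\})$. With arbitrary preset step sequences, which may differ between exploratory and greedy rounds, the regret is still $\Omega(M^{2/7}T^{5/7})$. For fixed $S$ and large $T/M$, two constant steps tuned to $T/M$ attain this bound up to a factor $O(\log^{2/7}(T/M))$. Thus a second step size improves the exponent from $3/4$ to $5/7$, and no preset schedule improves it further. In particular, no tuning of the design achieves the stated square-root rate.
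\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{lients} in federated knowledge distillation (FedKD) differ in model size, computing power and bandwidth. The best gradient compressor therefore varies across clients and over time. Liu et al.~\cite{liu} treat the choice among Top-$K$, Random-$K$ and Periodic-$K$ as a non-stationary multi-armed bandit (MAB). Their algorithm, ASCEND, keeps an exponential moving average (EMA) of each strategy's reward and selects $\epsilon$-greedily. This is also the textbook method for non-stationary bandits~\cite[Ch.~2]{sutton}.

Theorem~2 of~\cite{liu} states a regret of $O(\sqrt{MT})$ for $T$ rounds and $M$ stationary segments. Its proof assumes that every strategy receives a fixed fraction of the selections. That assumption itself forces linear regret on a stationary instance with a suboptimal strategy, so the actual guarantee of the design is left undetermined.

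\textbf{Key Question}: How small can the worst-case regret of EMA-based $\epsilon$-greedy selection be made by tuning its warm-up, exploration rates and step sizes?

The difficulty is that an estimate controls its own sampling rate. An overestimated strategy is selected and corrected, whereas an underestimated one must wait for exploration. Large steps make such waits frequent, and small steps make them long. Time-varying steps can trade these effects against each other in many ways, and a lower bound has to cover all of them.

We answer the question for bounded independent rewards, with $S\ge2$ strategies, $M\ge2$ and $T\ge SM$. All schedules are fixed before the run, but may depend on $S$, $M$ and $T$.
\begin{itemize}
\item \textbf{Exact Rate for One Step Size.} For every constant exploration rate and EMA step, we find the worst-case regret up to absolute constants. Its minimum is $\Theta(\min\{T,(SM\log(T/M))^{1/4}T^{3/4}\})$, and varying the exploration rate does not lower it. With fixed hyperparameters, the selection rule of ASCEND has linear regret on a stationary instance.
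\item \textbf{Lower Bound for All Preset Schedules.} Arbitrary exploration rates and step sizes, with separate steps for exploratory and greedy rounds, incur worst-case regret $\Omega(S^{1/7}M^{2/7}T^{5/7})$.
\item \textbf{A Matching Two-Step Selector.} For fixed $S$ and large $T/M$, a large exploratory step combined with a small greedy step has regret $O((M\log(T/M))^{2/7}T^{5/7})$. It needs no additional estimates or communication.
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} defines the model. Sections~\ref{sec:one} and~\ref{sec:all} treat constant and general step sizes. Section~\ref{sec:end} concludes, and the Appendix contains the proofs.

\section{Related Work}\label{sec:related}

Two lines of research bear on our question: regret under changing rewards, and the bias caused by adaptive sampling.

\subsection{Piecewise-Stationary Bandits}

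Given $M$ and $T$, Exp3.S~\cite{auer} has regret $O(\sqrt{SMT\log(ST)})$. The exponents found here are therefore a cost of the selection rule and not of the bandit problem. Garivier and Moulines~\cite{garivier} analyze discounted and sliding-window UCB, and prove a lower bound by hiding a change in a rarely sampled arm.

The closest work is that of Mendelson and Tadmor~\cite{mendelson}. Using deterministic rewards with at most one change, they show that $\epsilon$-greedy with sample means has worst-case regret at least $T/8$, and that sliding-window UCB has regret $\Omega(T^{2/3})$ for every window. They do not treat EMAs or multiple changes. Our Lemma~\ref{lem:track} adapts their inertia argument and the hidden-change argument of~\cite{garivier}. Our other lower-bound lemmas depend on reward noise.

\subsection{Bias from Adaptive Sampling}

The persistence of underestimates is known as the hot stove effect~\cite{denmarch,den07}. Denrell~\cite{den24} proves two-period versions, including a median bias of sample means under symmetric unimodal noise. Lemma~\ref{lem:median} is a many-round EMA statement of that kind.

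Haupt and Narayanan~\cite{haupt} show that $\epsilon$-greedy with sample means is asymptotically risk averse among arms of equal mean. In a two-arm setting, they restore neutrality by dividing each reward by the square root of its selection probability. Leslie and Collins~\cite{leslie} divide the step size by that probability. Giving rare observations more weight is thus an existing idea, and our step ratio $\epsilon^{-1/2}$ parallels the weighting of~\cite{haupt}. These works do not give worst-case dynamic regret rates. To our knowledge, the rates proved below are new.

\section{System Model and Preliminaries}\label{sec:model}

As in the regret analysis of~\cite{liu}, we consider one client and omit the rollback safeguard. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $O_S$ hides constants that depend only on $S$. Logarithms are natural, and $x^+=\max\{x,0\}$.

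\subsection{Reward Model}

The strategy set is $\mathcal S=\{1,\dots,S\}$. Throughout, $S\ge2$, $M\ge2$ and $T\ge SM$. We write
\[
H=T/M,\qquad L=\log H.
\]

\begin{asm}[Bounded Piecewise-Stationary Rewards]\label{asm}
The rewards $\G_t(s)\in[-1,1]$ are independent, with laws fixed in advance. The rounds split into at most $M$ intervals, called segments, on each of which every strategy has a constant reward law.
\end{asm}

Such instances satisfy the stationarity and concentration conditions of~\cite[Assumptions~6 and~7]{liu}, and respect the clipping range used there. Let $\mu_t(s)=\E\G_t(s)$ and $\mu_t^*=\max_s\mu_t(s)$. The regret of the selections $s_1,\dots,s_T$ is $\E\sum_t(\mu_t^*-\mu_t(s_t))$. We write $\W$ for its supremum over all instances satisfying Assumption~\ref{asm}.

\subsection{EMA Selectors}

An \emph{EMA selector} is specified by an integer $1\le h\le T/S$ and deterministic sequences $\epsilon_t,\alpha_t,\eta_t\in[0,1]$.
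\begin{itemize}
\item \textbf{Warm-up}: The first $hS$ rounds select each strategy $h$ times, in an order independent of the rewards. The estimate $Q_{hS+1}(s)$ is the resulting sample mean.
\item \textbf{Selection}: In round $t>hS$, the \emph{leader} $b_t$ maximizes $Q_t$, with ties resolved in any way based on the past. With probability $\epsilon_t$, independently of everything else, the round is \emph{exploratory} and $s_t$ is uniform on $\mathcal S$. Otherwise it is \emph{greedy} and $s_t=b_t$.
\item \textbf{Update}: Let $\gamma_t(s_t)=\alpha_t$ in an exploratory round and $\gamma_t(s_t)=\eta_t$ in a greedy round. Let $\gamma_t(s)=0$ for $s\ne s_t$. Then
\[
Q_{t+1}(s)=(1-\gamma_t(s))Q_t(s)+\gamma_t(s)\G_t(s).
\]
\end{itemize}
The average exploration rate, including the warm-up, is
\[
\eb=\frac1T\Big(hS+\sum_{t>hS}\epsilon_t\Big).
\]
The selection rule of ASCEND is the case $\alpha_t=\eta_t=\eta_q$ and $\epsilon_t=\min\{1,c/\sqrt t\}$.

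EMA selectors are unaffected by increasing affine maps of the reward. Our lower bounds therefore also hold, divided by three, for rewards in $[1/3,1]$. Such rewards have the form used in~\cite{liu}: a unit loss decrease divided by a random execution time in $[1,3]$.

\subsection{Motivation for a New Analysis}

Assumption~8 of~\cite{liu} requires each strategy to occupy at least a fraction $\pi_{\min}>0$ of every prefix of every segment. This fails for a prefix of length one. If imposed only on long prefixes, it forces regret at least $\pi_{\min}\Delta T$ on a stationary instance with gap $\Delta$. In addition, the proof of~\cite[Lemma~3]{liu} lets the estimation error vanish as samples accumulate, although an EMA with step $\eta_q$ retains a variance proportional to $\eta_q$. We make no assumption on sampling frequencies.

\section{Selection with One Step Size}\label{sec:one}

We first isolate the costs of exploration, tracking and noise. We then show that together they determine the regret for a constant step.

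\subsection{Exploration and Tracking}

Give round $t>hS$ the weight $\alpha_t\epsilon_t/S\le1/2$. Cut these rounds from left to right into \emph{cells}, closing a cell as soon as its weight reaches $3$. A cell is roughly the time that exploration needs to refresh an estimate. Call the $M$ longest cells \emph{long}, or all cells if there are fewer than $M$, and call the others \emph{short}. Let $\Lambda$ be the total length of the long cells.

\begin{lem}[Exploration and Tracking Costs]\label{lem:track}
Every EMA selector satisfies $\eb T\le2\W$ and $\Lambda\le1680\,\W$.
\end{lem}

A selector with small regret must therefore refresh its estimates quickly, and from few samples.

\subsection{Reward Noise}

For $0<\Delta\le1/2$, define a stationary instance $\I_\Delta$. Strategy~1 pays $\Delta-\xi_t$, where the $\xi_t$ are independent and uniform on $[-1/2,1/2]$. All other strategies pay $0$, so their estimates stay at $0$. Let $Y_t=\Delta-Q_t(1)$ be the underestimate of strategy~1. Selecting it with step $\gamma$ gives
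\begin{equation}\label{eq:Y}
Y_{t+1}=(1-\gamma)Y_t+\gamma\xi_t.
\end{equation}
Strategy~1 is the leader if $Y_t<\Delta$, and is not if $Y_t>\Delta$.

\begin{lem}[Noise Cost of a Constant Step]\label{lem:noise}
There is an absolute constant $p_0\in(0,e^{-10}]$ with the following property. Let $\alpha_t=\eta_t=\eta$ and $p=\eb/S$, and suppose that $\eb\le1/2$, $p\le p_0$ and $\eta pT\ge1$. Put
\[
m=\min\Big\{\Big\lceil\frac1{2\eta}\Big\rceil,\Big\lfloor\frac{\log(1/p)}{10}\Big\rfloor\Big\},
\qquad\Delta=\frac{\sqrt{\eta m}}{48}.
\]
Then the regret on $\I_\Delta$ is at least $\Delta T/32$.
\end{lem}

The logarithm appears because even rare underestimates are costly: each one waits about $1/p$ rounds for its next sample.

\subsection{Regret Analysis}

For $\epsilon,\eta\in(0,1]$, define
\[
\Psi(\epsilon,\eta)=\min\Big\{T,\ \epsilon T+\frac{SM}{\epsilon\eta}+T\sqrt{\eta\log(S/\epsilon)}\Big\}.
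\]

\begin{thm}[Regret with One Step Size]\label{thm:one}
Under Assumption~\ref{asm}, every EMA selector with $\alpha_t=\eta_t=\eta\in(0,1]$ has $\W\gtrsim\Psi(\eb,\eta)$. If also $h=1$ and $\epsilon_t=\epsilon\in(0,1]$, then $\W\asymp\Psi(\epsilon,\eta)$.
\end{thm}

\begin{cor}[Optimal Tuning and ASCEND]\label{cor}
(a) The infimum of $\W$ over all EMA selectors with one constant step $\eta\in(0,1]$ is, up to absolute constants,
\[
\min\big\{T,\ (SM\log(T/M))^{1/4}\,T^{3/4}\big\}.
\]
(b) Fix $S$, $h$ and $c>0$. As $T\to\infty$, the selection rule of ASCEND has
\[
\W=\Omega\big(\min\{T,(M\log T)^{1/3}T^{5/6}\}\big),
\]
uniformly in $M$ and $\eta_q\in(0,1]$. If $\eta_q$ is also fixed, one stationary instance gives regret at least $T/2200$ for all large $T$.
\end{cor}

\section{Selection with Arbitrary Step Schedules}\label{sec:all}

We now let both step sequences vary freely. We prove a lower bound and then give a selector that nearly attains it.

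\subsection{Regret Lower Bound}

Call a round \emph{forced} if it is exploratory and selects strategy~1. The \emph{exploration record} lists all exploratory rounds and their selections. It is independent of the rewards.

\begin{lem}[Median Underestimation]\label{lem:median}
On $\I_\Delta$, conditionally on any exploration record, every EMA selector has $\Pr(Y_t\ge0)\ge1/2$ for all $t>hS$.
\end{lem}

The next lemma limits how much exploration noise the greedy rounds can remove, whatever their steps are.

\begin{lem}[Fast Refreshing Loses the Leader]\label{lem:trap}
Run an EMA selector on $\I_\Delta$ and fix the exploration record. Let $I$ be an interval of at most $w$ rounds after the warm-up, ending at round $t-1$. Suppose that $I$ contains at most $n$ forced rounds, and that
\begin{equation}\label{eq:trap}
\prod_{u\in I\text{ forced}}(1-\alpha_u)\le\frac12,
\qquad n(\Delta^2+w\Delta^4)\le10^{-5}.
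\end{equation}
Then $\Pr(Y_t>\Delta)\ge10^{-3}$, conditionally on the record.
\end{lem}

Lemmas~\ref{lem:track} and~\ref{lem:trap} explain the exponent. To have regret $rT$, a selector must refresh an estimate within $w\approx rH$ rounds, using $n\approx r^2H/S$ samples. To keep the right leader at a gap $\Delta\approx r$, it then needs $nw\Delta^4\gtrsim1$, that is, $r^7H^2\gtrsim S$.

\begin{thm}[Lower Bound for All Preset Schedules]\label{thm:lower}
Under Assumption~\ref{asm}, every EMA selector has
\[
\W\gtrsim S^{1/7}M^{2/7}T^{5/7}.
\]
\end{thm}

\subsection{Algorithm Design}

The \emph{two-step selector} uses $h=1$ and the constant parameters
\begin{equation}\label{eq:param}
\epsilon=(L/H)^{2/7},\qquad\alpha=\epsilon^{3/2}/L,\qquad\eta=\epsilon^2/L.
\end{equation}
They satisfy
\begin{equation}\label{eq:id}
\epsilon\alpha^2=\eta^2,\qquad\frac1{\epsilon\alpha}=\epsilon H.
\end{equation}
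The first identity balances the noise added by the two kinds of rounds. The second balances the tracking delay against the cost of exploration.

\subsection{Algorithm Analysis}

The estimate of a strategy that is not the leader can fluctuate on the scale $\sqrt\alpha$, which is much larger than the target per-round regret $\epsilon$. We therefore analyze the largest estimate $Z_t=\max_sQ_t(s)$ instead of seeking uniform accuracy. Both lemmas concern the two-step selector under Assumption~\ref{asm}, with $H\ge H_0(S)$ for a sufficiently large constant $H_0(S)$.

\begin{lem}[Overestimation of the Leader]\label{lem:over}
$\E\sum_{t>S}(Z_t-\mu_t(b_t))\le O_S(\epsilon T)$.
\end{lem}

\begin{lem}[Underestimation of the Optimum]\label{lem:under}
$\E\sum_{t>S}(\mu_t^*-Z_t)\le O_S(\epsilon T)$.
\end{lem}

\begin{thm}[Regret with Two Step Sizes]\label{thm:upper}
Under Assumption~\ref{asm}, if $T/M\ge H_0(S)$, the selector~\eqref{eq:param} has
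\[
\W=O_S\big((M\log(T/M))^{2/7}\,T^{5/7}\big).
\]
\end{thm}

For fixed $S$ and large $T/M$, Theorems~\ref{thm:lower} and~\ref{thm:upper} show that two constant steps are optimal among all EMA selectors, up to a factor $O(\log^{2/7}(T/M))$. By Corollary~\ref{cor}, they are better than any single constant step by a power of $T/M$.

\section{Conclusion}\label{sec:end}

For bounded, independent, piecewise-stationary rewards, EMA-based $\epsilon$-greedy selection has optimal worst-case exponent $3/4$ with one constant step and $5/7$ with arbitrary preset schedules. A rate near $\sqrt{MT}$ requires a different rule, such as Exp3.S. These results concern the reward model of the regret analysis in~\cite{liu}, and make no claim about the experiments or the optimization theorem of that paper. For general schedules, the logarithmic factor and the dependence on $S$ remain open. Steps that depend on observed rewards or selection counts lie outside the class studied here.

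\begin{thebibliography}{99}
\bibitem{liu} C.~Liu, Y.~Liu, C.~Liu, X.~Zhang, and P.~Han, ``Adaptive heterogeneous compression for resource-efficient federated knowledge distillation,'' arXiv:2608.15660, 2026.
\bibitem{sutton} R.~S. Sutton and A.~G. Barto, \emph{Reinforcement Learning: An Introduction}, 2nd~ed. MIT Press, 2018.
\bibitem{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Comput.}, vol.~32, no.~1, pp.~48--77, 2002.
\bibitem{garivier} A.~Garivier and E.~Moulines, ``On upper-confidence bound policies for switching bandit problems,'' in \emph{Algorithmic Learning Theory}, 2011, pp.~174--188.
\bibitem{mendelson} G.~Mendelson and E.~Tadmor, ``Fooling algorithms in non-stationary bandits using belief inertia,'' arXiv:2511.05620, 2025.
\bibitem{denmarch} J.~Denrell and J.~G. March, ``Adaptation as information restriction: The hot stove effect,'' \emph{Organization Science}, vol.~12, no.~5, pp.~523--538, 2001.
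\bibitem{den07} J.~Denrell, ``Adaptive learning and risk taking,'' \emph{Psychological Review}, vol.~114, no.~1, pp.~177--187, 2007.
\bibitem{den24} J.~Denrell, ``Adaptive sampling policies imply biased beliefs: A generalization of the hot stove effect,'' arXiv:2404.02591, 2024.
\bibitem{haupt} A.~Haupt and A.~Narayanan, ``Risk preferences of learning algorithms,'' arXiv:2205.04619, 2022.
\bibitem{leslie} D.~S. Leslie and E.~J. Collins, ``Individual Q-learning in normal form games,'' \emph{SIAM J. Control Optim.}, vol.~44, no.~2, pp.~495--514, 2005.
\bibitem{freedman} D.~A. Freedman, ``On tail probabilities for martingales,'' \emph{Ann. Probab.}, vol.~3, no.~1, pp.~100--118, 1975.
\end{thebibliography}

\appendix

Let $\F_t$ be the history before round $t$, including the leader $b_t$, and let $\zeta_t=\G_t(s_t)-\mu_t(s_t)$. We use several times that, given $\F_t$, a strategy other than $b_t$ is selected with probability $\epsilon_t/S\le1/2$.

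\subsection{Proof of Theorem~\ref{thm:one}}

\subsubsection{Proof of Lemma~\ref{lem:track}}
\begin{proof}
If strategy~1 pays $1$ and the others pay $0$, the warm-up and the exploratory rounds cost $(1-1/S)\eb T$. This proves the first claim.

Next, in each of the first $M$ rounds, let an independent uniformly chosen strategy pay $1$ and the others $0$, and keep the last choice thereafter. Averaging over these instances gives $\W\ge M/2$.

Number the cells in order. Among the long cells, take the parity class of larger total length, and keep its $\lfloor M/2\rfloor$ longest cells, or all of them if there are fewer. The kept cells are nonadjacent. Their total length is at least $\Lambda/6$, because $\lfloor M/2\rfloor\ge M/3$.

Scan each kept cell, deleting a round whenever it would bring the weight since the last deletion above $1/8$. A cell has weight below $7/2$, so at most $27$ rounds are deleted. Hence a kept cell of length $\ell$ contains an interval of weight at most $1/8$ and length at least $\ell/28-1$. Choose one such interval per kept cell, and call it a \emph{pulse} if it is nonempty. The pulses have total length at least $\Lambda/168-M$. If there is no pulse, then $\Lambda\le168M\le336\,\W$ and we are done.

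Let strategy~1 pay $1$ during the pulses and after the last pulse, and $0$ otherwise. Let all other strategies pay $1/2$, so that their estimates stay at $1/2$. This instance has at most $M$ segments.

At the start of a pulse, $\E Q(1)\le e^{-3}$. Indeed, if the pulse lies in the first cell, then $Q(1)=0$. Otherwise, strategy~1 has paid $0$ since the start of the preceding cell $C$, so
\[
\E Q(1)\le\prod_{u\in C}(1-\alpha_u\epsilon_u/S)\le e^{-3}.
\]
Add to this starting value the steps $\alpha_u$ of all exploratory selections of strategy~1 in the pulse. The sum has mean at most $e^{-3}+1/8<1/4$, so it is below $1/2$ with probability at least $1/2$. On that event, by induction over the rounds, strategy~1 is never the leader during the pulse.

Each pulse round thus misses strategy~1 with probability at least $1/4$, at a cost of $1/2$. Therefore $8\W\ge\Lambda/168-M$, and $M\le2\W$ gives $\Lambda\le1680\,\W$.
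\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:noise}}
\begin{proof}
Generate the noise of strategy~1 after the warm-up from an infinite i.i.d.\ sequence $\xi^{(1)},\xi^{(2)},\dots$, used in order of selection. By~\eqref{eq:Y}, its underestimate after $k$ such selections is $Y^{(k)}=(1-\eta)^kY^{(0)}+U_k$, where
\[
U_k=\sum_{i=0}^{k-1}\eta(1-\eta)^i\xi^{(k-i)}.
\]
The variable $Y^{(0)}$ is symmetric and independent of $(U_k)$.

Put $k_0=\lceil1/(2\eta)\rceil\le1/\eta$, so that $1\le m\le k_0$ and $\Delta\le1/48$. Let $k\ge k_0$. The terms of $U_k$ with $i<k_0$ have coefficients at least $\eta/2$. Form $m$ disjoint groups, each containing $\lfloor k_0/m\rfloor\ge1/(4\eta m)$ of these terms. Each group sum $X$ is symmetric, with $\E X^2\ge\eta/(192m)$ and $\E X^4\le3(\E X^2)^2$. The Paley--Zygmund inequality gives $\Pr(X^2\ge\E X^2/3)\ge4/27$, and hence
\[
\Pr\big(X\ge\sqrt{\eta/m}/24\big)\ge2/27>1/14.
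\]
The ungrouped terms have a nonnegative sum with probability at least $1/2$. By independence and $\log28<10/3$,
\begin{equation}\label{eq:tail}
\Pr(U_k\ge2\Delta)\ge28^{-m}\ge p^{1/3}.
\end{equation}

Let $J=\lceil T/4\rceil$ and
\[
F=\sum_{k=0}^{J-1}\min\{1,(U_k/\Delta-1)^+\}.
\]
Since $k_0\le1/\eta\le4pJ\le J/2$, \eqref{eq:tail} gives $\E F\ge Jp^{1/3}/2$. Changing one noise variable changes $F$ by at most $\sum_i\eta(1-\eta)^i/\Delta\le1/\Delta$. The Efron--Stein inequality gives
\[
\operatorname{Var}F\le J/\Delta^2\lesssim J/\eta\lesssim pJ^2.
\]
By Chebyshev's inequality, $\Pr(F<Jp^{1/3}/4)\lesssim p^{1/3}$. For small enough $p_0$, it follows that $\Pr(F>16pT)\ge1/2$.

The number of exploratory selections of strategy~1 has mean at most $pT$. So with probability at least $1/4-1/16>1/8$, this number is at most $16pT$, while $F>16pT$ and $Y^{(0)}\ge0$. On this event, more than $16pT$ indices $k<J$ have $Y^{(k)}>\Delta$. For each of them, selection number $k+1$ can only be exploratory. Thus strategy~1 is selected at most $J-1\le T/4$ times after the warm-up. At least $T/2$ rounds follow the warm-up, so the regret is at least $\frac18\cdot\frac T4\Delta$.
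\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:one}}
\begin{proof}
\emph{Lower bound.} Put $p=\eb/S$. If $\eb>1/2$ or $p>p_0$, Lemma~\ref{lem:track} gives $\W\gtrsim T$. Otherwise, at most $1+\eta pT/3$ cells cover at least $T/2$ rounds. Since $M\ge2$,
\[
\Lambda\ge\frac T2\min\Big\{1,\frac M{1+\eta pT/3}\Big\}
\ge\frac12\min\Big\{T,\frac M{\eta p}\Big\}.
\]
Lemma~\ref{lem:track} now accounts for the first two summands of $\Psi$, and gives $\W\gtrsim T$ if $\eta pT<1$. If $\eta pT\ge1$, Lemma~\ref{lem:noise} accounts for the third, because $\eta m\gtrsim\min\{1,\eta\log(1/p)\}$.

Now let $h=1$ and $\epsilon_t=\epsilon$. If $\epsilon\ge S/T$, then $\epsilon\le\eb\le2\epsilon$ and $\Psi(\eb,\eta)\asymp\Psi(\epsilon,\eta)$. If $\epsilon<S/T$, both values equal $T$.

\emph{Upper bound.} Put $p=\epsilon/S$. Define $N_{S+1}(s)=0$ and
\[
N_{t+1}(s)=(1-\gamma_t(s))N_t(s)+\gamma_t(s)\zeta_t,
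\]
and let $B_t(s)=Q_t(s)-N_t(s)-\mu_t(s)$. The difference $Q_t(s)-N_t(s)$ is a convex combination of points of $[-1,1]$, so $|B_t(s)|\le2$. Within a segment, each selection of $s$ multiplies $B_t(s)$ by $1-\eta$. Fix a strategy $s^*$ that is optimal in the segment. It is selected with conditional probability at least $p$ in each round. Summing over the rounds $t>S$ of the segment gives
\[
\sum_t|B_t(s_t)|\le\frac{2S}\eta,\qquad
\E\sum_t|B_t(s^*)|\le\frac2{p\eta}.
\]

List the noise terms of a strategy $s$ in order of selection, padding with zeros. They are martingale differences, each with conditional range of length at most $2$. After $k$ selections, $N(s)$ is a combination of them with deterministic coefficients whose squares sum to at most $\eta$. By the Azuma--Hoeffding inequality, its absolute value exceeds $\theta=\sqrt{6\eta\log(1/p)}$ with probability at most $2p^3$. Given the history up to that selection, this value is held for at most $1/p$ rounds in expectation. Summing over $k$ and $s$, the expected number of rounds with $\max_s|N_t(s)|>\theta$ is at most $2STp^2\le\epsilon T$.

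In every other greedy round, $Q_t(s_t)\ge Q_t(s^*)$ implies that the regret is at most $2\theta+|B_t(s_t)|+|B_t(s^*)|$. Hence
\[
\W\le2S+4\epsilon T+2\theta T+\frac{4SM}{\epsilon\eta}.
\]
Together with $\W\le2T$, this gives $\W\lesssim\Psi(\epsilon,\eta)$.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor}}
\begin{proof}
Let $x,y,z$ be the three summands of $\Psi(\eb,\eta)$, in order.

(a) Put $r=(SL/H)^{1/4}$, so that the claimed rate is $T\min\{1,r\}$. If $\eb\ge r$, then $x\ge rT$. Otherwise $\log(S/\eb)\ge\frac14\log(H/L)\ge L/8$, and
\[
x+y+z\ge x^{1/4}y^{1/4}z^{1/2}\gtrsim rT.
\]
For the upper bound we may assume $r\le1/2$. Take $h=1$, $\epsilon=r$ and $\eta=r^2/L$. Since $S\le H$ and $SL\ge1$, we have $\log(S/r)\le5L/4$. Thus $\Psi(\epsilon,\eta)\lesssim rT$.

(b) Here $\eb=\Theta(T^{-1/2})$, and the first claim follows from $y+z\ge y^{1/3}z^{2/3}$. For fixed $\eta_q$ and large $T$, Lemma~\ref{lem:noise} applies with $m=\lceil1/(2\eta_q)\rceil$. Then $\Delta\ge1/(48\sqrt2)$ does not depend on $T$, and $\Delta/32>1/2200$.
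\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\subsubsection{Proof of Lemma~\ref{lem:median}}
\begin{proof}
Fix the record. Let $\beta_u=\alpha_u$ in forced rounds, $\beta_u=\eta_u$ in greedy rounds, and $\beta_u=0$ otherwise. Set $g_t=\sign$, with $\sign0=0$. For $hS<u<t$, define
\[
g_u(y)=\E\,g_{u+1}\big((1-\beta_u)y+\beta_u\xi_u\big).
\]
Then $g_u(y)=\E\sign(\kappa y+X)$, where $\kappa\ge0$ and $X$ is a sum of independent centered uniform variables. Either $X=0$, or $X$ has a symmetric log-concave density, which is nonincreasing on $[0,\infty)$. For $y\ge0$ we have $g_u(y)=\Pr(|X|<\kappa y)$. Hence $g_u$ is odd, nondecreasing, and concave on $[0,\infty)$.

Any such function $g$ satisfies
\[
g(y+a)+g(y-a)\le2g(y)\qquad(y,a\ge0).
\]
For $a\le y$ this is concavity. For $a>y$, the left side equals $g(a+y)-g(a-y)$, which is at most $g(2y)\le2g(y)$ by subadditivity. Since $\xi_u$ is symmetric, we obtain
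\begin{equation}\label{eq:skip}
g_u(y)\le g_{u+1}((1-\beta_u)y)\le g_{u+1}(y)\quad(y\ge0).
\end{equation}

In round $u$, either~\eqref{eq:Y} is applied with step $\beta_u$, or $Y_{u+1}=Y_u\ge\Delta$. Given the record, $\F_u$ determines which case occurs. The definition of $g_u$ in the first case, and~\eqref{eq:skip} in the second, show that $g_u(Y_u)$ is a submartingale. It starts with mean zero, because $Y_{hS+1}$ is symmetric. Thus $\E\sign Y_t\ge0$, which implies the claim.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:trap}}
\begin{proof}
\emph{Rescaling.} Let $P_u$ be the product of $1-\alpha_v$ over the forced rounds $v\in[u,t)$. Let $t_0$ be the last round of $I$ with $P_{t_0}\le1/2$. This round is forced. For $t_0\le u\le t$, put $X_u=P_uY_u$, so that $X_t=Y_t$.

In a forced round,
\[
X_{u+1}=X_u+a_u\xi_u,\qquad a_u=P_{u+1}\alpha_u=P_{u+1}-P_u.
\]
These $a_u$ sum to $1-P_{t_0}\ge1/2$. By Cauchy--Schwarz,
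\[
\rho^2:=\sum_{u\in[t_0,t)\text{ forced}}a_u^2\ge\frac1{4n}.
\]
In particular, \eqref{eq:trap} gives $\Delta\le\rho/4$. A greedy round can select strategy~1 only if $X_u\le\Delta$, and then
\[
X_{u+1}=(1-\eta_u)X_u+P_u\eta_u\xi_u,\qquad P_u>1/2.
\]
In all other rounds, $X$ does not move.

\emph{Large underestimates persist.} Put $q=\Pr(X_t>\Delta)$. Let $\tau$ be the first $u\in[t_0,t]$ with $X_u\ge\rho$, or $\infty$ if there is none. Condition on the history at $\tau\le t$. The later forced increments have total variance at most $\rho^2/12$. By Kolmogorov's maximal inequality, with probability at least $2/3$ all their partial sums exceed $-\rho/2$. In that case $X$ stays above $\rho/2>\Delta$, and no greedy round moves it. Therefore
\begin{equation}\label{eq:tau}
\Pr(\tau\le t)\le3q/2.
\end{equation}

\emph{Potential.} Let $\phi(x)=\min\{x^+,2\rho\}^2$. For $x,z\ge0$, we have $(x+z)^2+((x-z)^+)^2\ge2x^2+z^2$. Consequently,
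\begin{equation}\label{eq:gain}
\E\phi(x+a\xi_u)\ge x^2+a^2/24
\end{equation}
whenever $0\le x\le\rho$ and $0\le a\le2\rho$.

Consider the conditional expected change of $\phi(X_u)$ in a round $u<\min\{\tau,t\}$. It is nonnegative if $X_u<0$ or if $X$ does not move. For $X_u\ge0$, three cases remain.
\begin{itemize}
\item The round is forced. Since $a_u\le\rho$, the change is at least $a_u^2/24$ by~\eqref{eq:gain}.
\item The round selects strategy~1 greedily, and $P_u\eta_u\le2\rho$. By~\eqref{eq:gain} and $X_u\le\Delta$, the change is at least
\[
-2\eta_u\Delta^2+\eta_u^2/96\ge-96\Delta^4.
\]
\item The round selects strategy~1 greedily, and $P_u\eta_u>2\rho$. Then $X_{u+1}\ge\rho/2$ with probability at least $1/4$. The change is at least $\rho^2/16-\Delta^2\ge0$.
\end{itemize}
By Lemma~\ref{lem:median} and~\eqref{eq:tau}, $\Pr(X_u\ge0,\ \tau>u)\ge\frac12-\frac32q$. Summing the changes gives
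\[
\E\phi(X_{\min\{\tau,t\}})\ge\frac{\rho^2}{24}\Big(\frac12-\frac{3q}2\Big)-96w\Delta^4.
\]
The left side is at most
\[
4\rho^2\Pr(\tau\le t)+\rho^2q+\Delta^2\le7\rho^2q+\Delta^2.
\]
Dividing by $\rho^2\ge1/(4n)$ and using~\eqref{eq:trap}, we get
\[
8q\ge\frac1{48}-384\,n(\Delta^2+w\Delta^4)>0.016.\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Put $r=\W/T$, which is positive by Lemma~\ref{lem:track}. We must show that $r\gtrsim S^{1/7}H^{-2/7}$. The right side is at most $1$, so we may assume $r\le10^{-5}$.

Call a round \emph{regular} if it lies in a short cell that directly follows another short cell. Every short cell has length at most $\Lambda/M$, and at most $M+1$ short cells come first or follow a long cell. By Lemma~\ref{lem:track}, the number of regular rounds is at least
\[
T-hS-3\Lambda\ge(1-5042r)T\ge0.9T.
\]

For regular $t$, let $I_t$ run from the start of the preceding cell to round $t-1$. Its length is at most $w:=3360\,rH$. Since $I_t$ has weight at least $3$, the product in~\eqref{eq:trap} has mean at most $e^{-3}$. It therefore exceeds $1/2$ with probability at most $2e^{-3}<0.1$.

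The expected number of forced rounds is at most $\eb T/S\le2rT/S$, and each belongs to at most $w$ intervals $I_t$. Set $n=8wr/S$. In expectation, at most $T/4$ of the intervals contain more than $n$ forced rounds. So in expectation, more than $T/2$ regular rounds meet both the counting condition and the product condition of Lemma~\ref{lem:trap}.

Take $\Delta=10^4r\le0.1$. If $n(\Delta^2+w\Delta^4)\le10^{-5}$, that lemma shows that the regret on $\I_\Delta$ is at least
\[
\frac T2\cdot10^{-3}\cdot\frac\Delta2=2.5\,rT>\W,
\]
a contradiction. Hence $n(\Delta^2+w\Delta^4)>10^{-5}$, which gives
\[
r^4H+r^7H^2\gtrsim S.
\]
Thus $r\gtrsim\min\{(S/H)^{1/4},S^{1/7}H^{-2/7}\}=S^{1/7}H^{-2/7}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Put $p=\epsilon/S$, and take $H_0(S)$ large enough that $\epsilon\le1/4$ and $L\ge1$. By~\eqref{eq:id}, for every $s$ and $t>S$,
\begin{equation}\label{eq:mom}
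\E[\gamma_t(s)\mid\F_t]\ge p\alpha,\qquad
\E[\gamma_t(s)^2\mid\F_t]\le2\eta^2.
\end{equation}

\subsubsection{Proof of Lemma~\ref{lem:over}}
\begin{proof}
Let $e_t(s)=Q_t(s)-\mu_t(s)$. Rewards have variance at most $1$, so within a segment~\eqref{eq:mom} gives
\[
\E e_{t+1}(s)^2\le(1-p\alpha)\E e_t(s)^2+2\eta^2.
\]
After $j$ rounds of the segment, not counting the warm-up, we thus have $\E e_t(s)^2\le4(1-p\alpha)^j+2S\alpha$. Taking square roots and summing,
\begin{equation}\label{eq:abs}
\sum_{t>S}\E|e_t(s)|\le\frac{4M}{p\alpha}+T\sqrt{2S\alpha}.
\end{equation}

The sum $\sum_sQ_t(s)$ stays in $[-S,S]$, and its conditional expected increment is
\[
-(1-\epsilon)\eta\,e_t(b_t)-p\alpha\sum_se_t(s).
\]
Telescoping and applying~\eqref{eq:abs} gives
\[
(1-\epsilon)\eta\,\E\sum_{t>S}e_t(b_t)\le2S+4SM+\epsilon\alpha T\sqrt{2S\alpha}.
\]
Finally, $M/\eta\le M/(\epsilon\alpha)=\epsilon T$ and $\epsilon\alpha^{3/2}/\eta=\sqrt{\epsilon\alpha}\le\epsilon$.
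\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:under}}
\begin{proof}
Split the rounds after the warm-up into at most $2M$ \emph{epochs}, each an interval of length at most $\lceil H\rceil$ inside one segment. It suffices to bound the contribution of one epoch by $O_S(\epsilon H)$. Fix an epoch and drop the time index from the means. Set
\[
\lambda=\frac1{6S+3},\qquad
\ell=2S\big(1+\lceil\eta^{-1}\log(1/\lambda)\rceil\big),
\]
and $\delta=A\epsilon$, where $A=A(S)\ge1$ is chosen below.

\emph{Step 1: A good event.} Let $\mathcal E$ be the event that both of the following hold inside the epoch.
\begin{itemize}
\item Every interval $I$ of length at most $\ell$ has $|\sum_{t\in I}\gamma_t(s)\zeta_t|\le\delta$ for all $s$.
\item Every interval of length $\ell$ has at least $\ell/2$ greedy rounds.
\end{itemize}
We use Freedman's inequality~\cite{freedman}: a sum of martingale differences bounded by $R$, with total conditional variance at most $V$, exceeds $\delta$ in absolute value with probability at most $2\exp(-\delta^2/(2V+2R\delta/3))$. Here $R=2\alpha\le2\epsilon/L$, and $V=2\ell\eta^2=O_S(\epsilon^2/L)$ by~\eqref{eq:mom}. For large enough $A(S)$, the bound is at most $2H^{-4}$.

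By Hoeffding's inequality, a given interval violates the second condition with probability at most $e^{-\ell/8}$, and $\ell\ge L/\epsilon^2$. There are at most $(H+1)^2$ intervals, so $\Pr(\mathcal E^c)\le1/H$ for large $H$.

On $\mathcal E$, for rounds $u\le v\le u+\ell$ of the epoch,
\begin{equation}\label{eq:path}
\big|Q_v(s)-\Pi Q_u(s)-(1-\Pi)\mu(s)\big|\le\delta,
\end{equation}
where $\Pi=\prod_{u\le t<v}(1-\gamma_t(s))$. Indeed, the expression inside the absolute value is $\sum_{u\le t<v}c_t\gamma_t(s)\zeta_t$, where $c_t=\prod_{t<t'<v}(1-\gamma_{t'}(s))$ increases to $1$. Summation by parts makes it a convex combination of sums over intervals.

Also on $\mathcal E$, every block $[u,u+\ell)$ of the epoch has a strategy $b$ with at least $\ell/(2S)$ greedy selections. Let $v_1$ and $v_2$ be the first and last of these rounds. Then $b$ is the leader at both, and
\begin{equation}\label{eq:busy}
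\prod_{v_1\le t<v_2}(1-\gamma_t(b))\le\lambda.
\end{equation}
Steps 2 and 3 take place on $\mathcal E$ and involve only rounds of the epoch.

\emph{Step 2: An upper bound on $Z_t$.} Let $x_t=(Z_t-\mu^*)^+$. By~\eqref{eq:path}, $x_v\le x_u+\delta$ whenever $u\le v\le u+\ell$. Applying~\eqref{eq:path} to $b$ from $u$ to $v_2$, and using~\eqref{eq:busy}, gives $x_{v_2}\le\lambda x_u+\delta$. Hence
\[
x_{u+\ell}\le\lambda x_u+2\delta.
\]
Let $t_1$ come $\lceil L\rceil\ell$ rounds after the start of the epoch. For $t\ge t_1$, iterating over the preceding $\lceil L\rceil$ blocks gives $x_t\le2/H+2\delta/(1-\lambda)$. For large $H$, it follows that
\begin{equation}\label{eq:ceil}
Z_t\le\mu^*+3\delta\qquad(t\ge t_1).
\end{equation}

\emph{Step 3: A lower bound on $Z_t$ that persists.} Sort the means in decreasing order. Call a strategy \emph{good} if it precedes the first gap larger than $6\delta$ between consecutive means. If there is no such gap, all strategies are good. Let $\nu$ be the smallest good mean. Then $\mu^*-\nu\le6(S-1)\delta$, and every strategy that is not good has mean below $\nu-6\delta$.

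Call a round $u\ge t_1$ \emph{anchored} if some good strategy has estimate at least $\nu-2\delta$ at $u$. In that case, \eqref{eq:path} gives
\begin{equation}\label{eq:floor}
Z_v\ge\nu-3\delta\qquad(u\le v\le u+\ell).
\end{equation}
We claim that $u+\ell$ is then anchored too, if it lies in the epoch. Take $b$, $v_1$ and $v_2$ as above. By~\eqref{eq:ceil}, $Q_{v_1}(b)\le\nu+(6S-3)\delta$. If $b$ were not good, \eqref{eq:path} and~\eqref{eq:busy} would give
\[
Z_{v_2}=Q_{v_2}(b)\le\nu-6\delta+\lambda(6S+3)\delta+\delta=\nu-4\delta,
\]
contradicting~\eqref{eq:floor}. So $b$ is good. Moreover, $Q_{v_1}(b)=Z_{v_1}\ge\nu-3\delta$. Applying~\eqref{eq:path} from $v_1$ to $u+\ell$ gives
\[
Q_{u+\ell}(b)\ge\nu-3\lambda\delta-\delta\ge\nu-2\delta,
\]
which proves the claim. Thus $\mu^*-Z_t\le6S\delta$ from any anchored round to the end of the epoch.

\emph{Step 4: Reaching an anchored round.} This step does not condition on $\mathcal E$, and is needed only if $t_1$ lies in the epoch. Fix an optimal strategy $s^*$, and let $D_t=\mu^*-Q_t(s^*)\ge\mu^*-Z_t$. Let $\tau$ be the first round $t\ge t_1$ of the epoch with $D_t\le2\delta$. Such a round is anchored. If there is none, let $\tau$ be the first round after the epoch.

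For $t_1\le t<\tau$ we have $D_t>0$, so~\eqref{eq:mom} gives
\[
\E[Q_{t+1}(s^*)-Q_t(s^*)\mid\F_t]\ge p\alpha D_t.
\]
Since $Q_t(s^*)\in[-1,1]$, optional stopping yields
\[
\E\sum_{t_1\le t<\tau}D_t\le\frac2{p\alpha}=2S\epsilon H.
\]

\emph{Step 5: Summation.} Count separately the rounds before $t_1$, the rounds in $[t_1,\tau)$, and the remaining rounds on $\mathcal E$ and on $\mathcal E^c$. The epoch contributes at most
\[
2\lceil L\rceil\ell+2S\epsilon H+(6S\delta+2/H)\lceil H\rceil.
\]
The first term is $O_S(L^2/\epsilon^2)=O_S(L\sqrt\epsilon\cdot\epsilon H)$, and $L\sqrt\epsilon$ is bounded. The total is therefore $O_S(\epsilon H)$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
The warm-up and the exploratory rounds cost at most $2S+2\epsilon T$. The greedy rounds cost at most $\E\sum_{t>S}(\mu_t^*-\mu_t(b_t))$, which is the sum of the quantities in Lemmas~\ref{lem:over} and~\ref{lem:under}. Hence $\W=O_S(\epsilon T)$, and $\epsilon T=(ML)^{2/7}T^{5/7}$.
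\end{proof}

\end{document}
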